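# The Two-Paper Rule: Sharp Limits for Block Models of Thresholded Collaboration Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaboration networks are often built by joining authors who share at least $\tau$ papers, commonly with $\tau=2$. The BASIC method of Gao, Liu, Pan and Sun uses degree-corrected block models both for such a network and for the author–paper network that generates it. We determine when the two descriptions are compatible and what thresholding costs. Suppose that $n$ authors join $m\to\infty$ papers independently, with probabilities of a common order, and write at least a constant number of papers on average. Let the resulting edge density $p$ be of order at least $1/n$ and bounded away from one. For every fixed $\tau\ge2$, the total variation distance to the graphs with independent edges tends to zero if and only if $m\gg n^3p^{2-1/\tau}$, and to one if and only if $m\ll n^3p^{2-1/\tau}$. The earlier sufficient condition required $m\gg n^3$. For $\tau=2$, constant mean paper size and two symmetric communities, we deduce the exact weak recovery threshold. Without degree heterogeneity and below the exact recovery scale, we also obtain the optimal mis-clustering exponent. In this model, any method using only the thresholded network needs order $n^{3/2}$ papers, whereas order $n$ suffices with the bipartite network.

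## 1. Introduction

Bibliographic databases record which authors wrote which papers. A collaboration network is derived from this record, and a common convention keeps an edge only when two authors have at least two joint papers (Ji and Jin, 2016). Its communities are then studied with the degree-corrected block model (DCBM) of Karrer and Newman (2011), in which edges are independent.

Gao, Liu, Pan and Sun (2025) proposed BASIC, a spectral method that supplements this primary network with bipartite networks, including the author–paper network itself. They assume a DCBM for the primary network and a bipartite version (BiDCBM) for the others. Their evidence for the benefit of bipartite information includes a comparison of upper bounds and a simulation in which the primary network is obtained by thresholding.

Two questions remain. First, thresholding a BiDCBM creates dependent edges, so it is unclear whether both assumptions can hold. Second, a comparison of upper bounds does not show how large the benefit is. That requires a lower bound for all methods that use the primary network alone.

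The first question belongs to the theory of random intersection graphs (Karoński, Scheinerman and Singer-Cohen, 1999). For $\tau=1$, their equivalence with Erdős–Rényi graphs was studied by Fill, Scheinerman and Singer-Cohen (2000), Rybarczyk (2011), and Kim, Lee and Na (2018). Brennan, Bresler and Nagaraj (2020) located the transition at $m\approx n^3$, and report an independent proof by Bubeck, Rácz and Richey. For higher thresholds, Bloznelis (2013) described degrees and clustering. The closest result to ours is again due to Brennan, Bresler and Nagaraj, who proved total variation convergence for $\tau\ge2$ by approximating all joint-paper counts with independent Poisson variables. That route requires $m\gg n^3$. To our knowledge, the transition for sparse graphs was not known for any $\tau\ge2$.

In this paper, we locate it for every fixed $\tau\ge 2$, allowing unequal authorship probabilities of a common order. The density may range from order $1/n$ to a constant below one. At bounded degree the transition is at $m\asymp n^{1+1/\tau}$. For the two-paper rule, this is exactly the regime in which papers have constant mean size. Our relative entropy bound remains useful at and beyond this point, and it answers the second question for two symmetric communities.

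The proof bounds the information that the other edges carry about one edge, a reduction that Brennan, Bresler and Nagaraj used for geometric graphs. It then studies the posterior of the latent data, in the spirit of Liu, Mohanty, Schramm and Yang (2022). The new ingredients are two estimates for a single author. One shows that the author's neighbourhood reveals little about linear statistics of their papers. It uses the discrete Skorokhod isometry (see Privault, 2008). The other shows that the posterior of those papers is spread out. It uses switching, a standard method in graph enumeration (McKay and Wormald, 1991).

Section 2 sets up the model. Section 3 gives the transition, Section 4 treats community detection, and Section 5 concludes. Appendix A states the supporting lemmas and Appendix B contains all proofs.

## 2. Network Construction and Descriptive Analysis

### 2.1. Notation

Limits are taken as $n\to\infty$. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ if also $y\lesssim x$, and $x\ll y$ for $x=o(y)$. Positive constants $c,C$ may change between occurrences. Total variation distance is $\mathrm{TV}$ and relative entropy is $\mathrm{KL}$. A vector $\xi\in\{0,1\}^m$ is identified with its support, and $\xi_U=\prod_{a\in U}\xi_a$.

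### 2.2. The bipartite and primary networks

The author–paper matrix $\mathbf B\in\{0,1\}^{n\times m}$ has independent entries with means $\pi_{ia}$. The BiDCBM is the case
$$\pi_{ia}=\theta_i\delta_a\mathbf F(l_i,r_a),$$
where $l_i,r_a$ are community labels and $\theta_i,\delta_a$ are degree parameters. Let $S_i$ be the set of papers of author $i$. The primary network is
$$\mathbf A(i,j)=\mathbb I(|S_i\cap S_j|\ge\tau),\qquad i\ne j.$$
Let $\mathbb P$ be its law and $p_{ij}$ its edge probabilities. Let $\mathbb Q$ be the law with independent edges and the same $p_{ij}$.

If the $\pi_{ia}$ have order $\rho$, the relevant scales are as follows.

| Symbol | Order of the expected number of |
|---|---|
| $s=n\rho$ | authors of a paper |
| $D=m\rho$ | papers of an author |
| $\lambda=m\rho^2$ | joint papers of two authors |
| $d=n\lambda^\tau$ | neighbours in $\mathbf A$ |

**Assumption 1.** The integer $\tau\ge2$ and the constant $L\ge1$ are fixed, $m\to\infty$, and
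$$\rho/L\le\pi_{ia}\le L\rho,\qquad \lambda\le L,\qquad D\ge1/L,\qquad d\ge 1/L.$$

Put $p=\lambda^\tau$. Assumption 1 gives $\rho\to0$, $p_{ij}\asymp p$ and $1-p_{ij}\asymp1$.

### 2.3. Descriptive analysis

The following heuristic suggests where the transition lies. An author's number of papers has relative variance of order $1/D$. This adds order $d^2/D$ to the variance of their degree. Under independent edges, the empirical variance of the degrees fluctuates on the scale $d/\sqrt n$. The squared ratio of these quantities is
$$\Gamma=\frac{nd^2}{D^2}=d\,s^2\lambda^{\tau-2}=\frac{n^3p^{2-1/\tau}}{m}.\tag{1}$$
We will show that no statistic detects the dependence earlier than this one does.

## 3. Validity of the Block Model for the Primary Network

Let $\Delta=\inf_{\mathbb Q'}\mathrm{TV}(\mathbb P,\mathbb Q')$, where the infimum is over all graph laws with independent edges.

**Theorem 1.** *Suppose Assumption 1 holds.*

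*(a) If $\Gamma=O(d)$ and $\Gamma=o(n)$, then $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\Gamma)$, uniformly over the admissible $\pi_{ia}$.*

*(b) We have $\Delta\to0$ if and only if $\Gamma\to0$, and $\Delta\to1$ if and only if $\Gamma\to\infty$. The same holds for $\mathrm{TV}(\mathbb P,\mathbb Q)$.*

When all $\pi_{ia}$ are equal, part (b) is the transition between the threshold-$\tau$ random intersection graph and the Erdős–Rényi graph. For $\tau=2$, formula (1) becomes $\Gamma=ds^2$, which has the following consequence.

**Corollary 1.** *Let $\mathbf B$ follow a BiDCBM satisfying Assumption 1, with $\tau=2$ and $s\asymp1$. Let $\widetilde{\mathbb Q}$ be the DCBM with degree parameters $\theta_i^2$, labels $l_i$ and connectivity matrix*
$$\mathbf E(k,k')=\tfrac12\Big(\sum_a\delta_a^2\,\mathbf F(k,r_a)\mathbf F(k',r_a)\Big)^2.$$

*(a) If $d=O(1)$, then $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb Q})=O(1)$. Hence events whose probability tends to one under $\widetilde{\mathbb Q}$ have the same property under $\mathbb P$.*

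*(b) If $d\to\infty$, the total variation distance from $\mathbb P$ to any DCBM with nonrandom parameters tends to one.*

At bounded degree, therefore, high-probability theorems about the DCBM apply to the thresholded network. This includes impossibility theorems. At diverging degree, the two modelling assumptions cannot both hold for a network built by the two-paper rule, even approximately.

## 4. Community Detection in the Collaboration Network

### 4.1. Using the primary network alone

Fix $s>0$ and $\varepsilon\in(0,1)$, and consider
$$\pi_{ia}=\frac sn\,\theta_i(1+\varepsilon l_ir_a),\qquad \tau=2.\tag{2}$$
The labels $l_i$ are independent uniform signs. Independently, the $\theta_i$ are i.i.d. with mean one in a compact subinterval of $(0,\infty)$. Half of the papers have $r_a=1$ and half have $r_a=-1$.

Let $\mathrm{err}$ be an estimator's proportion of mis-clustered authors, minimized over a global sign change. *Weak recovery* means that $\mathrm{err}\le1/2-c$ with probability tending to one, for some $c>0$.

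**Theorem 2.** *In model (2), consider estimators based on $\mathbf A$.*

*(a) Let $m=\kappa n^{3/2}+O(n)$ with $\kappa>0$ fixed. Weak recovery is possible if*
$$2\kappa^2s^4\varepsilon^4\,\mathbb E\theta_1^4>1+\varepsilon^4.$$
*Otherwise, every estimator has $\mathrm{err}\to1/2$ in probability.*

*(b) Let $\theta_i\equiv1$ and $J=m^2s^4\varepsilon^4/n^3$. Suppose $J\to\infty$ and $\limsup J/\log n<1$. For each fixed $\gamma\in(0,1)$, every estimator satisfies $\mathrm{err}\ge e^{-(1+\gamma)J}$ with probability tending to one. Some estimator satisfies $\mathrm{err}\le e^{-(1-\gamma)J}$ with probability tending to one.*

In part (b) the block model is distinguishable from the true law, yet it predicts the correct exponent.

### 4.2. Contribution of the bipartite network

The next elementary benchmark uses only two-author papers, an idea from Florescu and Perkins (2016).

**Proposition 1.** *In model (2), if $m\ge n$, an estimator based on $\mathbf B$ has $\mathrm{err}\le C\sqrt{n/m}+o(1)$ with probability tending to one. If $m=o(n)$, every estimator based on $\mathbf B$ has $\mathrm{err}\to1/2$ in probability.*

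Since $\mathbf A$ is a function of $\mathbf B$, this also covers methods that use both. In model (2), the best possible use of the author–paper network thus reduces the number of papers needed for weak recovery by a factor of exact order $\sqrt n$.

## 5. Conclusion

### 5.1. Significance statement

Under Assumption 1, thresholding hides the dependence between edges precisely when $m\gg n^3p^{2-1/\tau}$. With constant mean paper size, this justifies block-model theory for the two-paper rule at bounded degree. It also yields sharp lower bounds against which bipartite-assisted methods can be measured.

### 5.2. Limitation and future work

We assume a fixed threshold and bounded heterogeneity, and we do not model the core extraction used by Gao et al. The BiDCBM has no persistent research teams, so the factor $\sqrt n$ need not carry over to real data. Theorem 1(b) does not address mixtures of independent-edge models. The limiting distance when $\Gamma\asymp1$ remains to be found.

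## Appendix A: Additional Theoretical Results

Assumption 1 is in force throughout. For a function $f$ of one row $\xi$ of $\mathbf B$, let
$$\partial_af=f(\xi\cup\{a\})-f(\xi\setminus\{a\}),\qquad \sigma_a^2=\operatorname{Var}\xi_a\asymp\rho.$$
Revealing the coordinates in order gives
$$\operatorname{Cov}(f,g)=\sum_a\sigma_a^2\,\mathbb E\big[\mathbb E(\partial_af\mid\xi_{<a})\,\mathbb E(\partial_ag\mid\xi_{<a})\big],\qquad \operatorname{Var}f\lesssim\rho\sum_a\mathbb E(\partial_af)^2.\tag{3}$$

**Lemma A.1.** *Let $\xi$ be a row of $\mathbf B$ and fix an integer $u\ge0$. For all coefficients $c_U$ and functions $\phi(\xi)$,*
$$\mathbb E\Big(\sum_{|U|=u}c_U\xi_U\Big)^2\lesssim\lambda^u\sum_Uc_U^2,\qquad \sum_{|U|=u}(\mathbb E\,\xi_U\phi)^2\lesssim\lambda^u\,\mathbb E\phi^2.$$

For the next two lemmas, put $\xi=S_1$, $\eta=S_2$ and $\mathcal S=(S_3,\dots,S_n)$. Author indices $k,k'$ range over $3,\dots,n$. Define
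$$N(x)=\{k:|S_k\cap x|\ge\tau\},\qquad n_a=\#\{k:a\in S_k\}.$$

**Lemma A.2.** *Fix $\mathcal S$ with $|S_k|\le2LD$ for all $k$. Every function $f(\xi)$ satisfies*
$$\operatorname{Var}\mathbb E[f\mid N(\xi)]\lesssim\rho\lambda^{\tau-1}\sum_an_a(\mathbb E\,\partial_af)^2+\rho^2\sum_{a\ne b}\mathbb E(\partial_a\partial_bf)^2.$$

**Lemma A.3.** *Suppose $\Gamma=O(d)$ and $\Gamma=o(n)$. Let $\mu(T)=\Pr(T\subseteq\eta\mid N(\eta),\mathcal S)$. Uniformly over $1\le|T|\le\tau$ and papers $a$,*
$$\mathbb E\,\mu(T)^2\lesssim\rho^{2|T|},\qquad \mathbb E\big[n_a\,\mu(\{a\})^2\big]\lesssim s\rho^2.$$

The converse uses a signed subgraph count, as in Bubeck, Ding, Eldan and Rácz (2016). Put $\bar A_{ij}=\mathbf A(i,j)-p_{ij}$ and
$$W=\sum_i\ \sum_{j<k,\ j,k\ne i}\bar A_{ij}\bar A_{ik}.$$

**Lemma A.4.** *Under $\mathbb P$, we have $\mathbb E\bar A_{ij}\bar A_{ik}\asymp p^2/D$ for distinct $i,j,k$. Moreover,*
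$$\mathbb EW\asymp nd^2/D,\qquad \operatorname{Var}W\lesssim nd^4/D^2+nd^2.$$

## Appendix B: Proofs

We repeatedly use the union bound
$$\Pr(|S_i\cap x|\ge u)\le(L\rho|x|)^u\quad\text{for a fixed set }x.\tag{4}$$

### B.1. Proof of Lemma A.1

The Gram matrix $(\mathbb E\,\xi_U\xi_{U'})$ is symmetric and nonnegative. Grouping the sets $U'$ by $j=|U'\setminus U|$ bounds each row sum by
$$(L\rho)^u\sum_{j=0}^u\binom uj(LD)^j\lesssim(\rho D)^u=\lambda^u.$$
This bounds the operator norm and proves the first inequality. The second is its dual. ∎

### B.2. Proof of Lemma A.2

Put $w_a=\mathbb E\,\partial_af$ and $\bar\xi_a=\xi_a-\pi_{1a}$. Expansion in the orthogonal basis of products of the $\bar\xi_a$ gives
$$f-\mathbb Ef=\sum_aw_a\bar\xi_a+R,\qquad \mathbb ER^2\le\sum_{a<b}\sigma_a^2\sigma_b^2\,\mathbb E(\partial_a\partial_bf)^2.$$
It remains to treat the linear term.

Let $\chi_a$ indicate that $N(\xi\cup\{a\})\ne N(\xi\setminus\{a\})$. This indicator does not depend on $\xi_a$. If the other coordinates are fixed and $\chi_a=0$, then $N(\xi)$ does not depend on $\xi_a$ either. Thus $\mathbb E[\bar\xi_a(1-\chi_a)\mid N(\xi)]=0$, and Jensen's inequality gives
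$$\begin{aligned}\mathbb E\Big(\mathbb E\Big[\sum_aw_a\bar\xi_a\,\Big|\,N(\xi)\Big]\Big)^2&\le\mathbb E\Big(\sum_aw_a\bar\xi_a\chi_a\Big)^2\\&=\sum_aw_a^2\sigma_a^2\,\mathbb E\chi_a+\sum_{a\ne b}w_aw_b\sigma_a^2\sigma_b^2\,\mathbb E[\partial_b\chi_a\,\partial_a\chi_b].\end{aligned}$$
The equality follows by integrating over $\xi_a$ and $\xi_b$ first.

If $\chi_a=1$, some author $k$ of paper $a$ has $|S_k\cap\xi\setminus\{a\}|=\tau-1$. By (4), $\mathbb E\chi_a\lesssim n_a\lambda^{\tau-1}$.

If $\partial_b\chi_a\neq0$, some common author $k$ of $a$ and $b$ has $|S_k\cap\xi\setminus\{a,b\}|\ge\tau-2$. The second sum is therefore at most a constant times
$$\rho^2\lambda^{\tau-2}\sum_k\Big(\sum_{a\in S_k}|w_a|\Big)^2\lesssim\rho^2\lambda^{\tau-2}D\sum_an_aw_a^2.$$
Since $\rho D=\lambda$, the lemma follows. ∎

### B.3. Proof of Lemma A.3

**Step 1: scales.** From (1), the hypotheses and $n^{-1/\tau}\lesssim\lambda\lesssim1$, we obtain
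$$D^2\gtrsim n,\qquad m\gtrsim n,\qquad s^2\lambda^{\tau-2}\lesssim1,\qquad s\lambda^{\tau-1}=\sqrt{\Gamma/n}\to0.$$
Consequently $D=\sqrt{m\lambda}\gtrsim m^{1/4}$, $s\lesssim D^{1-2/\tau}$, and $\rho,\lambda\gtrsim1/m$. Also,
$$\sum_{t=1}^\tau n\rho^t\lambda^{\tau-2t}=O(1).\tag{5}$$
Indeed, the terms are geometric, and the extreme terms $s\lambda^{\tau-2}$ and $n/D^\tau$ are bounded.

Put $\beta=\log^2m$. Call a quantity *negligible* if it is $O(m^{-C})$ for every $C$.

**Step 2: a good event.** Fix $T$ and let $t_k=|S_k\cap T|$. A paper $b\in S_k\setminus\eta$ is *safe for $k$* if every other author $k'$ of $b$ satisfies $|S_{k'}\cap\eta|\le\tau-2$. Let $\mathcal G$ be the event that:

1. $|\eta|\le2LD$;
2. $n_b\le C(s+\beta)$ for all $b$, and $|S_k\cap S_{k'}|\le C\beta$ for all $k\ne k'$;
3. at most $C\beta$ authors $k\in N(\eta)$ have $t_k\ge1$;
4. every author has at least $D/(4L)$ safe papers.

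We claim that $\Pr(\mathcal G^c\mid T\subseteq\eta)$ is negligible. A sum of independent Bernoulli variables with total mean $M$ exceeds $8M+\beta$ with probability at most $e^{-\beta}$. This and the multiplicative Chernoff bound handle items 1 and 2, as well as the event $\max_k|S_k|\le2LD$.

Given $\eta\supseteq T$ satisfying item 1, the sets $S_k$ are independent, and (4) gives
$$\Pr(t_k=t,\ k\in N(\eta)\mid\eta)\lesssim\rho^t\lambda^{\tau-t},\qquad1\le t\le\tau.\tag{6}$$
By (5), the count in item 3 has bounded mean, so the same tail bound applies.

For item 4, fix $k$ and expose $\eta$ and the rows other than $S_k$. Outside a negligible event, $O(n\lambda^{\tau-1}+\beta)$ other authors have at least $\tau-1$ papers in $\eta$. Their papers, together with $\eta$, number
$$O\big((n\lambda^{\tau-1}+\beta)D\big)=O\big(m(s\lambda^{\tau-1}+\rho\beta)\big)=o(m).$$
Each remaining paper belongs to $S_k$ independently with probability at least $\rho/L$, and is then safe. A Chernoff bound and a union bound over $k$ prove the claim.

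**Step 3: switching.** Let $\mu'=\Pr(T\subseteq\eta,\ \mathcal G\mid N(\eta),\mathcal S)$. We show that
$$\mu'\lesssim\rho^{|T|}\prod_{k\in N(\eta)}(C/\lambda)^{t_k}.\tag{7}$$

Fix $\mathcal S$ and a possible neighbourhood $\mathcal N$. Take $x\supseteq T$ with $N(x)=\mathcal N$ such that $\mathcal G$ holds at $\eta=x$. Removing $T$ leaves author $k\in\mathcal N$ short of
$$u_k=(\tau-|S_k\cap x\setminus T|)_+\le t_k$$
papers. Put $u=\sum_{k\in\mathcal N}u_k$. Item 3 gives $u\lesssim\beta$.

For each $k\in\mathcal N$ in order, choose an ordered list of $u_k$ distinct papers that are safe for $k$ relative to $x$. Require each new paper to share no author other than $k$ with any paper already chosen. By item 2, each step excludes $O(\beta^2(s+\beta))=o(D)$ safe papers. There are thus at least $(cD)^u$ choices in total.

Let $x'$ consist of $x\setminus T$ and the chosen papers. Each $k\in\mathcal N$ gains exactly $u_k$ papers, because a paper safe for another author cannot belong to $S_k$. An author outside $\mathcal N$ gains at most one paper, and only if they had at most $\tau-2$ papers in $x$. Hence $N(x')=\mathcal N$. Writing $\nu(x)=\Pr(\eta=x)$, we also have
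$$\nu(x')\ge\nu(x)\,(2L\rho)^{-|T|}(\rho/L)^u.$$

Conversely, fix $x'$ and the vector $(u_k)$. Whenever $u_k>0$, the set $S_k\cap x'$ has exactly $\tau$ elements. There are therefore at most $\tau^u$ possibilities for the chosen lists, and these determine $x$. Double counting gives, for each vector $(u_k)$,
$$\sum_{x\text{ with this vector}}\nu(x)\le(2L\rho)^{|T|}\Big(\frac{\tau L}{c\lambda}\Big)^u\Pr(N(\eta)=\mathcal N\mid\mathcal S).$$
Summing over $0\le u_k\le t_k$ and using $\lambda\le L$ proves (7).

**Step 4: averaging.** Put $Y_k=(C/\lambda)^{t_k\mathbb I(k\in N(\eta))}$. Since $\mathbb E\mu'^2=\mathbb E[\mathbb I(T\subseteq\eta,\mathcal G)\,\mu']$, inequality (7) yields
$$\mathbb E\mu'^2\lesssim\rho^{2|T|}\,\mathbb E\Big[\mathbb I(|\eta|\le2LD)\prod_kY_k\ \Big|\ T\subseteq\eta\Big].$$
Given such an $\eta$, the $Y_k$ are independent. By (5) and (6), their means are at most $1+O(1/n)$. Thus $\mathbb E\mu'^2\lesssim\rho^{2|T|}$.

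For $T=\{a\}$, insert the factor $n_a=\sum_k\mathbb I(a\in S_k)$. In the $k$th summand, one mean is replaced by
$$\mathbb E[\mathbb I(a\in S_k)Y_k\mid\eta]\lesssim\rho(1+\lambda^{\tau-2})\lesssim\rho.$$
Hence $\mathbb E[n_a\mu'^2]\lesssim n\rho^3=s\rho^2$.

Finally, $\mu(T)-\mu'$ lies in $[0,1]$ and has negligible mean. Since $n_a\le n\lesssim m$, both bounds hold for $\mu(T)$. ∎

### B.4. Proof of Theorem 1(a)

Write $A=\mathbf A(1,2)$ and $q=\mathbb E[A\mid N(\xi),N(\eta),\mathcal S]$. Fix $N(\eta)$ and $\mathcal S$, and define
$$f(\xi)=\mathbb E[A\mid\xi,N(\eta),\mathcal S].$$
This conditioning does not change the law of $\xi$.

The first difference of $A$ in $\xi_a$ is $\eta_a\mathbb I(|\xi\cap\eta\setminus\{a\}|=\tau-1)$. By (4),
$$0\le\mathbb E_\xi\,\partial_af\le C\lambda^{\tau-1}\mu(\{a\})+\Pr(|\eta|>2LD\mid N(\eta),\mathcal S).$$
The last term has negligible mean.

The second difference of $A$ has absolute value at most $\eta_a\eta_b\mathbb I(|\xi\cap\eta\setminus\{a,b\}|\ge\tau-2)$. Therefore
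$$|\partial_a\partial_bf|\le\sum_{|U|=\tau-2,\ a,b\notin U}\xi_U\,\mu(U\cup\{a,b\}),$$
and Lemma A.1 gives
$$\sum_{a\ne b}\mathbb E_\xi(\partial_a\partial_bf)^2\lesssim\lambda^{\tau-2}\sum_{|T|=\tau}\mu(T)^2.$$

The hypothesis of Lemma A.2 fails with negligible probability. Applying that lemma and averaging with Lemma A.3, we obtain
$$\mathbb E\big(q-\mathbb E[A\mid N(\eta),\mathcal S]\big)^2\lesssim\rho\lambda^{3\tau-3}ms\rho^2+\rho^2\lambda^{\tau-2}(m\rho^2)^\tau=\rho^2\lambda^{2\tau-2}(d+1).$$

The same bound holds for $q-\mathbb E[A\mid N(\xi),\mathcal S]$ by symmetry. Because $\xi,\eta,\mathcal S$ are independent, the conditional expectation of this last variable given $(N(\eta),\mathcal S)$ is $\mathbb E[A\mid N(\eta),\mathcal S]-p_{12}$. Jensen's inequality and $d\gtrsim1$ now give
$$\mathbb E(q-p_{12})^2\lesssim\rho^2\lambda^{2\tau-2}d.$$

Every other edge of $\mathbf A$ is a function of $(N(\xi),N(\eta),\mathcal S)$. The mutual information between $A$ and the other edges is therefore at most
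$$\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(q)\,\|\,\mathrm{Bern}(p_{12})\big)\le\frac{\mathbb E(q-p_{12})^2}{p_{12}(1-p_{12})}\lesssim\rho^2\lambda^{\tau-2}d.$$
The argument applies to every pair. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the sum of the mutual informations between each edge and its predecessors in a fixed order. Hence it is $O(n^2\rho^2\lambda^{\tau-2}d)=O(\Gamma)$. ∎

### B.5. Proof of Lemma A.4

Let $\xi=S_i$ and $g_{ij}=\mathbb E[\bar A_{ij}\mid\xi]$. Then
$$0\le\partial_ag_{ij}=\pi_{ja}\Pr\big(|S_j\cap\xi\setminus\{a\}|=\tau-1\mid\xi\big)\le M:=C\rho^\tau|\xi|^{\tau-1}.$$
Since $D\gtrsim1$, we have $\|M\|_4\lesssim p/D$. Thus (3) gives $\|g_{ij}\|_2^2\lesssim p^2/D$. Applying (3) to $g_{ij}^2$, with $|\partial_a(g_{ij}^2)|\le(2|g_{ij}|+M)M$, gives
$$\|g_{ij}\|_4^4\lesssim p^4/D^2+\|g_{ij}\|_4^2\,p^2/D,\qquad\text{so}\qquad\|g_{ij}\|_4^2\lesssim p^2/D.\tag{8}$$

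The event $\max(\tau,cD)\le|\xi\setminus\{a\}|\le CD$ has probability bounded below. This follows from Chebyshev's inequality for large $D$ and from Poisson approximation for bounded $D$. On this event, $\partial_ag_{ij}\gtrsim p/D$ for every $j$. The covariance identity in (3) and Jensen's inequality then yield
$$\mathbb E\bar A_{ij}\bar A_{ik}=\mathbb Eg_{ij}g_{ik}\gtrsim m\rho\,(p/D)^2=p^2/D.$$
Together with (8), this proves the claims about means.

Next, define $\mathcal A_{ij}\phi=\mathbb E[\bar A_{ij}\phi(S_j)\mid S_i]$. Its squared Hilbert–Schmidt norm is $O(p)$. We claim that
$$\|\mathcal A_{ij}\|_{op}^2\lesssim p^2/D.\tag{9}$$
For $\|\phi\|_2=1$, the squared mean of $\mathcal A_{ij}\phi$ is at most $\|g_{ji}\|_2^2\lesssim p^2/D$. Also,
$$|\partial_a\mathcal A_{ij}\phi|\le\sum_{|U|=\tau-1,\ a\notin U}\xi_U\,\mathbb E\big[\mathbb I(U\cup\{a\}\subseteq S_j)\,|\phi(S_j)|\big].$$
By (3) and both parts of Lemma A.1, the variance of $\mathcal A_{ij}\phi$ is $O(\rho\lambda^{\tau-1}\lambda^\tau)=O(p^2/D)$. This proves (9).

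Using (8), (9) and $\mathbb E[\bar A_{ij}^2\mid S_i]\le p_{ij}+|g_{ij}|$, we can bound the conditional expectations of $\bar A_{ij}\bar A_{ik}$.

| Rows conditioned on | Second moment | Order at most |
|---|---|---|
| $i$ | $\mathbb Eg_{ij}^2g_{ik}^2$ | $p^4/D^2$ |
| $j$ | $\lVert\mathcal A_{ji}g_{ik}\rVert_2^2$ | $p^4/D^2$ |
| $i,j$ | $\mathbb E\bar A_{ij}^2g_{ik}^2$ | $p^3/D$ |
| $j,k$ | $\lVert\mathcal A_{ji}\mathcal A_{ik}\rVert_{HS}^2$ | $p^3/D$ |
| $i,j,k$ | $\mathbb E\bar A_{ij}^2\bar A_{ik}^2$ | $p^2$ |

The covariance of two terms of $W$ equals that of their conditional expectations given their common rows. There are $O(n^{6-r})$ pairs of terms with $r$ common rows. Hence
$$\operatorname{Var}W\lesssim n^5p^4/D^2+n^4p^3/D+n^3p^2.$$
The middle term is the geometric mean of the other two, and $d=np$. ∎

### B.6. Proof of Theorem 1(b)

If $\Gamma\to0$, part (a) and Pinsker's inequality give $\Delta\le\mathrm{TV}(\mathbb P,\mathbb Q)\to0$. If $\Gamma=O(1)$, the inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ keeps both distances away from one.

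Now suppose $\Gamma\gtrsim1$, and take any sequence of independent-edge laws $\mathbb Q'$. It suffices to find a subsequence along which
$$\mathrm{TV}(\mathbb P,\mathbb Q')\ge\big(1+O(1/\Gamma)+o(1)\big)^{-1}.\tag{10}$$
Both equivalences then follow by passing to subsequences. For any statistic $F$, Cauchy–Schwarz under an optimal coupling gives
$$\mathrm{TV}(\mathbb P,\mathbb Q')\ge\Big(1+\frac{2\operatorname{Var}_{\mathbb P}F+2\operatorname{Var}_{\mathbb Q'}F}{(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q'}F)^2}\Big)^{-1}.\tag{11}$$

Let $q_{ij}$ be the edge probabilities of $\mathbb Q'$, and put
$$c_{ij}=\frac{q_{ij}-p_{ij}}{q_{ij}+p_{ij}},\qquad h=\sum_{i<j}c_{ij}^2(p_{ij}+q_{ij}).$$
Along a subsequence, $h/(1+d/D)$ either diverges or is bounded.

In the first case, take $F=\sum_{i<j}c_{ij}\mathbf A(i,j)$. Its means differ by $h$, and its variance under $\mathbb Q'$ is at most $h$. Disjoint edges are independent under $\mathbb P$, so Lemma A.4 gives
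$$\operatorname{Var}_{\mathbb P}F\lesssim(p+np^2/D)\sum_{i<j}c_{ij}^2\lesssim h(1+d/D).$$
By (11), the distance tends to one.

In the second case, $h\lesssim1+d/D\lesssim d$. The inequality $p_{ij}+q_{ij}\le4p_{ij}+4c_{ij}^2(p_{ij}+q_{ij})$ shows that $\sum_j(p_{ij}+q_{ij})\lesssim d$ for every $i$. With $R_i=\sum_j|q_{ij}-p_{ij}|$, Cauchy–Schwarz gives $\sum_iR_i^2\lesssim dh$. Expanding $W$ in the independent centred edges of $\mathbb Q'$, we find
$$|\mathbb E_{\mathbb Q'}W|\le\sum_iR_i^2\lesssim dh,\qquad \operatorname{Var}_{\mathbb Q'}W\lesssim nd^2+d\sum_iR_i^2\lesssim nd^2.$$
Since $nd/D=\sqrt{n\Gamma}\to\infty$, we have $dh=o(nd^2/D)$. By Lemma A.4, the ratio in (11) for $F=W$ is $O(1/n+1/\Gamma)$. This proves (10). ∎

### B.7. Proof of Corollary 1

Here $\Gamma\asymp d$, so part (b) follows from Theorem 1(b).

For part (a), let $\lambda_{ij}=\sum_a\pi_{ia}\pi_{ja}$. The edge probabilities of $\widetilde{\mathbb Q}$ are $\tilde p_{ij}=\lambda_{ij}^2/2$. Bonferroni's inequalities give
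$$p_{ij}=\tilde p_{ij}\big(1+O(\lambda+1/m)\big)=\tilde p_{ij}\big(1+O(n^{-1/2})\big).$$
Since $\mathbb P$ and $\mathbb Q$ have equal marginals,
$$\mathrm{KL}(\mathbb P\|\widetilde{\mathbb Q})=\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathrm{KL}(\mathbb Q\|\widetilde{\mathbb Q})\lesssim\Gamma+n^2p/n=O(1).$$
The statement about events follows from the data-processing bound
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q')+\log2}{\log(1/\mathbb Q'(E))},\tag{12}$$
which holds for any law $\mathbb Q'$. ∎

### B.8. Proof of Theorem 2

Our entropy bounds are uniform in the labels and degree parameters. They therefore hold, as does (12), for the joint law of these variables and the graph. In model (2),
$$\frac{\lambda_{ij}^2}2=\frac{\theta_i^2\theta_j^2\,\alpha_\pm}n,\qquad \alpha_\pm=\frac{m^2s^4}{2n^3}(1\pm\varepsilon^2)^2,$$
where the sign is that of $l_il_j$.

**Part (a).** We use the following theorem of Gulikers, Lelarge and Massoulié (2017, 2018). Take independent uniform signs and i.i.d. weights $\phi_i$ in a compact subinterval of $(0,\infty)$. Join pairs independently with probabilities $\phi_i\phi_j\alpha_\pm/n$, for constants $\alpha_+>\alpha_->0$. Weak recovery is possible if
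$$(\alpha_+-\alpha_-)^2\,\mathbb E\phi_1^2>2(\alpha_++\alpha_-).$$
Otherwise, every estimator has $\mathrm{err}\to1/2$ in probability.

Replacing $m$ by $\kappa n^{3/2}$ changes our $\alpha_\pm$ by a factor $1+O(n^{-1/2})$. The proof of Corollary 1 therefore gives bounded relative entropy to this model with $\phi_i=\theta_i^2$. By (12), both conclusions transfer. Substituting $\alpha_+-\alpha_-=2\kappa^2s^4\varepsilon^2$ and $\alpha_++\alpha_-=\kappa^2s^4(1+\varepsilon^4)$ gives the stated condition.

**Part (b).** Now $\mathbb Q$ is a block model with probabilities $p_\pm=(1+o(1))\alpha_\pm/n$, and $(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2/2=J$. Theorem 1(a) gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\log n)$. By (12), it suffices to prove both bounds under $\mathbb Q$ with failure probability $O(e^{-n^c})$. We may take $\gamma$ small enough that $ne^{-(1+\gamma)J}\ge n^c$. The arguments follow Zhang and Zhou (2016), with attention to this probability.

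For the upper bound, maximize the $\mathbb Q$-likelihood. A labelling at Hamming distance $j\le n/2$ from the truth changes $j(n-j)$ edge probabilities. Put $j_0=ne^{-(1-\gamma)J}$. The Bhattacharyya bound and a union bound give
$$\mathbb Q(n\cdot\mathrm{err}\ge j_0)\le\sum_{j_0\le j\le n/2}\Big(\frac{en}j\,e^{-(1+o(1))(1-j/n)J}\Big)^j.$$
For large $n$ the bracket is at most $e^{-1}$, as one checks separately for $j\le\gamma n/4$ and $j>\gamma n/4$. The sum is thus at most $2e^{-j_0}$.

For the lower bound, fix a set $V$ of $\lfloor n/J^2\rfloor$ authors and reveal all labels outside it. Let $V_0\subseteq V$ consist of the authors with no neighbour in $V$ and equally many neighbours of each label outside $V$.

Outside an event of probability $O(e^{-n^c})$, we have $|\sum_{j\notin V}l_j|\le|V|$, and $V$ spans at most $|V|/4$ edges. Given the labels and the edges inside $V$, ties occur independently for different authors. By Stirling's formula, both neighbour counts equal $\lfloor\sqrt{\alpha_+\alpha_-}/2\rfloor$ with probability $e^{-(1+o(1))J}$. A Chernoff bound now gives $|V_0|\ge ne^{-(1+\gamma/2)J}$, with failure probability $O(e^{-n^c})$.

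The graph and the revealed labels determine $V_0$. For $i\in V_0$, whatever the other labels in $V$ are, the posterior log odds of $l_i$ equal
$$\log\frac{1-p_+}{1-p_-}\,\sum_{j\ne i}l_j=O(J|V|/n)=o(1).$$
The number of disagreements on $V_0$ with any fixed labelling therefore dominates $\mathrm{Bin}(|V_0|,1/3)$. Apply this to the estimate and to its negative. We obtain $\mathrm{err}\ge|V_0|/(4n)\ge e^{-(1+\gamma)J}$, with failure probability $O(e^{-n^c})$. ∎

### B.9. Proof of Proposition 1

Let $\mathbf Y(i,j)$ count the papers whose author set is exactly $\{i,j\}$, with zero diagonal. Condition on the labels and degree parameters. With probability tending to one, $\mathbb E\mathbf Y(i,j)=(1+o(1))e^{-s}\lambda_{ij}$ uniformly over $i\neq j$.

For $x,y\in\{\pm1\}^n$, the form $x^\top\mathbf Yy$ is a sum of $m$ independent terms bounded by two. Hoeffding's inequality and a union bound give, simultaneously for all $x,y$ and with probability tending to one,
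$$H(x,y):=\frac{x^\top\mathbf Yy}{ms^2e^{-s}}=u(x)u(y)+\varepsilon^2v(x)v(y)+O(\sqrt{n/m})+o(1).$$
Here $u(x)=n^{-1}\sum_i\theta_ix_i$ and $v(x)=n^{-1}\sum_i\theta_il_ix_i$.

Since $u(\mathbf 1)\to1$ and $v(\mathbf 1)\to0$, the criterion $H(x,x)-H(x,\mathbf 1)^2$ equals $\varepsilon^2v(x)^2$ up to an error of the same order. Comparison with the true labels shows that its maximizer has $1-|v(x)|\le C\sqrt{n/m}+o(1)$. The $\theta_i$ are bounded below, so the error bound follows.

If $m=o(n)$, all but $o(n)$ authors have no paper, with probability tending to one. The paper labels are balanced, so an empty row is equally likely under either author label. The labels of these authors remain independent and uniform given $\mathbf B$, and hence $\mathrm{err}\to1/2$. ∎
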